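\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\ch}{ch}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbP}{\mathbb{P}}

\title{Causal Structure Discovery with Three Anchors per Latent Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
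We study when the covariance of the observed variables in a linear causal model determines the directed acyclic graph (DAG) over both observed and latent variables. \citet{squires} gave a consistent method for \emph{latent factor causal models} (LFCMs), which satisfy four structural assumptions: unique clusters, bipartiteness, three children per factor, and a double-parent condition. We replace these by one weaker assumption: each latent variable has three \emph{anchors}, meaning observed children that have no other parent and share no child with it. Anchors may have descendants, and the rest of the DAG is arbitrary. For generic parameters, we consistently recover the whole graph up to Markov equivalence and one unavoidable exchange of a three-child source factor with a triangle. The result is false with two anchors, and no method based only on rank constraints can achieve it. Our general estimator searches over all graphs. For LFCMs without the double-parent condition, we give an $\cO(p^4)$ algorithm on $p$ observed variables, and a necessary and sufficient condition for exact recovery.
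\end{abstract}

\section{Introduction}\label{sec:intro}

Many causal systems contain unobserved variables that are both causes and effects of the observed ones. In gene regulation, for example, a hidden factor drives the expression of several genes, and these genes in turn drive other factors. The variables that reveal a factor then take part in the system themselves, so they cannot be treated as passive measurements of it.

\citet{squires} introduced \emph{latent factor causal models} (LFCMs) for this setting. Their main result, Theorem 2, states that an algorithm based on tetrads and partial correlations consistently recovers a linear LFCM under generic faithfulness conditions. The graph must be bipartite, each observed node must have exactly one latent parent, each latent node must have at least three children, and a cluster that feeds a factor must do so through at least two of its members. They list the first two requirements as limitations. These exclude a gene with two regulators, a direct effect of one gene on another, and a direct effect of one factor on another.

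\textbf{Contributions.} In Section~\ref{sec:setup}, we define \emph{anchored} DAGs. Only three observed children of each latent node are restricted. Clusters may overlap, every type of edge is allowed, degrees are unbounded, and a latent node need not have any childless child. In Section~\ref{sec:ident}, we determine exactly when two anchored DAGs impose the same polynomial constraints on the observed covariance (Theorem~\ref{thm:ident}). In Section~\ref{sec:methods}, we obtain a consistent estimator that is told neither the number of latent nodes nor their anchors (Theorem~\ref{thm:consistency}). We also give a polynomial-time algorithm for LFCMs that does not need the double-parent assumption, and we find the exact condition that replaces it (Theorem~\ref{thm:fast}). In Section~\ref{sec:examples}, we show that three anchors are needed, and exhibit an identifiable graph that implies no rank constraint at all.

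\subsection{Related Work}

\textbf{Methods based on rank constraints.} \citet{silva} and \citet{kummerfeld} use tetrads to find latent variables with pure indicators, and \citet{huang} use higher ranks to find latent hierarchies. In these works, observed variables do not cause latent ones. The RLCD algorithm of \citet{rlcd} allows every type of edge and is the closest to our setting. It requires that no latent node lie in a triangle, and it places a further condition on colliders. We restrict neither colliders nor triangles, except that the edges into anchors lie in no triangle. On the other hand, RLCD covers some graphs that we do not, such as those with latent nodes whose children are all latent. \citet{li} also allow every type of edge, under different conditions on pure children.

\textbf{Methods based on algebraic equivalence.} Linear models can imply polynomial constraints that are not vanishing minors \citep{vanommen,nested}. \citet{ng} and \citet{lges} show that a best-fitting model of least dimension has the same polynomial constraints as the truth. \citet{lges} deduce Markov equivalence for generalized $N$-factor models, in which all observed nodes are childless and have only latent parents. Our estimator follows their principle, which is also related to \citet{raskutti} and, for models with hidden confounding, to \citet{asiaee}. What is new here is the passage from equal constraints to equivalent graphs for anchored DAGs.

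\textbf{Parameter identification and non-Gaussian models.} \citet{dongparam} and \citet{sturma} identify edge weights when the latent graph is known. Our Lemma~\ref{lem:inverse} is an elementary result of this kind, and uses indicators as instruments in the manner of \citet{bollen}. Evaluating a Jacobian where most weights vanish is also a known device \citep{amendola}. Non-Gaussian noise gives access to further structure \citep{adams,dai}. We use second moments only, so our results include Gaussian models.

\section{Problem Setup}\label{sec:setup}

Let $\cG$ be a DAG with a set $X$ of $p$ observed nodes, $K$ latent nodes and $|\cG|$ edges. We identify graphs that differ only in the names of latent nodes. Each node satisfies
\[
u=\sum_{w\in\pa(u)}b_{wu}\,w+\epsilon_u ,
\]
where the noise terms are independent, with mean zero, variances $\omega_u>0$ and finite fourth moments. The parameter $\theta=(b,\omega)$ determines the covariance matrix $\Gamma$ of all nodes and the observed covariance $\Sigma=\Gamma_{X,X}$. We write $\cM(\cG)$ for the set of all such $\Sigma$, with zero weights allowed.

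\begin{defn}
An observed node $a$ is an \emph{anchor} of a latent node $L$ if $\pa(a)=\{L\}$ and $\ch(a)\cap\ch(L)=\emptyset$. A DAG is \emph{anchored} if every latent node has at least three anchors.
\end{defn}

Since the graph is acyclic, the definition implies that
\begin{equation}\label{eq:A}
\text{no node is adjacent to both a latent node and one of its anchors.}\tag{A}
\end{equation}

Call a DAG \emph{clustered} if every edge joins a latent node and an observed node, every observed node has exactly one parent, and every latent node has at least three children. An LFCM is a clustered DAG that satisfies the \emph{double-parent assumption}: $|\pa(L')\cap\ch(L)|\neq1$ for all latent $L,L'$. In a clustered DAG every observed node is an anchor, so every LFCM is anchored.

Two DAGs are \emph{Markov equivalent} if they have the same skeleton and v-structures. They then have the same d-separations \citep{verma}, and hence generate the same matrices $\Gamma$. There is one more ambiguity. Call a latent node of an anchored DAG \emph{bare} if it has exactly three neighbors, which must be its anchors. A bare node affects $\Sigma$ only through the covariance of these anchors, and a complete DAG on them can produce the same covariance.

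\begin{defn}
Let $\cG^\Delta$ be obtained from $\cG$ by deleting each bare latent node and joining its three anchors by a complete DAG. Anchored DAGs are \emph{equivalent}, written $\cG\simeq\cG'$, if $\cG^\Delta$ and $\cG'^\Delta$ are Markov equivalent.
\end{defn}

The graph $\cG^\Delta$ is anchored, has no bare nodes, and has $|\cG|$ edges. Its Markov equivalence class does not depend on how the new triangles are oriented. For graphs without bare nodes, $\simeq$ is ordinary Markov equivalence.

\section{Algebraic constraints and genericity assumptions}\label{sec:ident}

A statement holds \emph{generically} if it holds outside a proper algebraic subset. A \emph{trek} from $u$ to $w$ is a pair of directed paths, possibly trivial, with a common source, the left one ending at $u$ and the right one at $w$. A pair $(C_A,C_B)$ \emph{t-separates} $A$ from $B$ if each trek from $A$ to $B$ meets $C_A$ on its left path or $C_B$ on its right path.

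\begin{thm}[Trek separation, \citealp{sullivant}]\label{thm:trek}
For any sets of nodes $A$ and $B$, the generic rank of $\Gamma_{A,B}$ is the minimum of $|C_A|+|C_B|$ over pairs that t-separate $A$ from $B$.
\end{thm}

We need all polynomial constraints, not only ranks. Let $\cV(\cG)$ be the Zariski closure of $\cM(\cG)$ in the real symmetric matrices. This is the common zero set of all polynomials that vanish on $\cM(\cG)$. The following theorem is our main structural result, and is proven in Appendices~\ref{app:tools} and~\ref{app:ident}.

\begin{thm}[Identifiability]\label{thm:ident}
Let $\cG$ and $\cG'$ be anchored DAGs on the same observed nodes, with any numbers of latent nodes. Then $\cV(\cG)$ is irreducible of dimension $p+|\cG|$, and
\[
\cV(\cG)=\cV(\cG')\quad\Longleftrightarrow\quad\cG\simeq\cG'.
\]
\end{thm}

For each anchored DAG, fix three \emph{selected} anchors of each latent node, and call one of them \emph{first}. Scale each latent node so that the edge to its first anchor has weight one. The remaining parameters define a polynomial map $\phi_\cG:\bbR^{p+|\cG|}\to\cV(\cG)$ with Zariski dense image. Lemma~\ref{lem:inverse} constructs an explicit rational inverse $\rho_\cG$.

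Let $\cG$ and $\Sigma$ be the true graph and covariance. Our general estimator uses the first two assumptions below, and our fast algorithm uses only the third. Appendix~\ref{app:generic} shows that all three hold generically.

\begin{assumption}[Regularity]\label{as:reg}
The denominators of $\rho_\cG$ do not vanish at $\Sigma$.
\end{assumption}

\begin{assumption}[Algebraic faithfulness]\label{as:alg}
If $\cG'$ is anchored and $\Sigma\in\cV(\cG')$, then $\cV(\cG)\subseteq\cV(\cG')$.
\end{assumption}

\begin{assumption}[Rank faithfulness]\label{as:rank}
A minor vanishes at $\Sigma$ only if it vanishes on all of $\cM(\cG)$.
\end{assumption}

Assumption~\ref{as:alg} is a form of the generalized faithfulness used by \citet{ng} and \citet{lges}. Assumption~\ref{as:rank} is the one used by \citet{huang} and \citet{rlcd}.

\section{Methods}\label{sec:methods}

Let $\hat\Sigma$ be the sample covariance of $n$ independent observations, and let $\tau_n=n^{-1/4}$. Our first algorithm fits each candidate graph in closed form and returns the sparsest one that fits.

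\begin{algo}[\textsc{SparsestAnchoredDAG}]\label{alg:main}
For each anchored DAG $\cG'$ on $X$, accept $\cG'$ if $\rho_{\cG'}(\hat\Sigma)$ is defined and
\[
\|\phi_{\cG'}(\rho_{\cG'}(\hat\Sigma))-\hat\Sigma\|\le\tau_n .
\]
Output an accepted graph $\hat\cG$ with the fewest edges.
\end{algo}

There are finitely many candidates, since each has at most $p/3$ latent nodes.

\begin{thm}[Consistency]\label{thm:consistency}
Let $\cG$ be any anchored DAG. Under Assumptions~\ref{as:reg} and~\ref{as:alg}, the output of Algorithm~\ref{alg:main} satisfies $\bbP(\hat\cG\simeq\cG)\to1$ as $n\to\infty$.
\end{thm}

\begin{proof}
We have $\hat\Sigma-\Sigma=\cO_P(n^{-1/2})$. The map $\phi_\cG\circ\rho_\cG$ is smooth near $\Sigma$ and fixes $\Sigma$, so $\cG$ is accepted with probability tending to one. If $\Sigma\notin\cV(\cG')$, then $\Sigma$ has positive distance from this closed set, which contains the image of $\phi_{\cG'}$. Such a graph is rejected with probability tending to one. Every other candidate satisfies $\cV(\cG)\subseteq\cV(\cG')$. A proper algebraic subset of an irreducible algebraic set has smaller dimension. Theorem~\ref{thm:ident} therefore gives $|\cG'|\ge|\cG|$, with equality only if $\cG'\simeq\cG$.
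\end{proof}

\subsection{A Fast Algorithm for Clustered Graphs}

For clustered graphs, the search can be avoided. Call $i,j\in R\subseteq X$ \emph{twins in $R$} if $\Sigma_{ij}\ne0$ and the rows $\Sigma_{i,R\setminus\{i,j\}}$ and $\Sigma_{j,R\setminus\{i,j\}}$ are nonzero and proportional. Like \citet{squires}, we repeatedly remove a set of twins. The difference is that we first read the other neighbors of its latent node from the precision matrix, and remove the set only if they can all be taken as parents. In the algorithm, each entry, tetrad or precision entry is computed from $\hat\Sigma$, and is treated as zero if its absolute value is at most $\tau_n$.

\begin{algo}[\textsc{PeelClusters}]\label{alg:fast}
Start with $R=X$ and no edges.
\begin{enumerate}
\item For each $i\in R$, let $C$ consist of $i$ and its twins in $R$, and let
$Q=\{x\in R\setminus C:((\Sigma_{R,R})^{-1})_{ix}\ne0\}$.
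Call $(C,Q)$ \emph{removable} if $|C|\ge3$ and, for one fixed $j\in C\setminus\{i\}$,
\begin{equation}\label{eq:tetrad}
\Sigma_{xx'}\Sigma_{ij}-\Sigma_{xj}\Sigma_{ix'}\ne0\qquad\text{for all distinct }x,x'\in Q.
\end{equation}
\item If some pair is removable, choose one, add a latent node with parents $Q$ and children $C$, delete $C$ from $R$, and return to step 1.
\item For each $x$ left in $R$, choose a latent node whose only parent is $x$, if there is one, and reverse that edge. Output the resulting graph $\hat\cG$.
\end{enumerate}
\end{algo}

\begin{thm}\label{thm:fast}
Let $\cG$ be clustered and suppose Assumption~\ref{as:rank} holds.
\begin{itemize}
\item[(a)] With probability tending to one, Algorithm~\ref{alg:fast} returns a clustered DAG that is Markov equivalent to $\cG$.
\item[(b)] The graph $\cG$ is the only clustered DAG in its Markov equivalence class if and only if no parentless latent node with at least four children has a child that is the only parent of another latent node. In that case $\bbP(\hat\cG=\cG)\to1$.
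\item[(c)] Given $\hat\Sigma$, the algorithm uses $\cO(p^4)$ arithmetic operations.
\end{itemize}
\end{thm}

The proof is in Appendix~\ref{app:fast}. In an LFCM, no latent node has exactly one parent, so (b) gives exact recovery. The bound in (c) compares with the $\cO(p^6)$ bound of \citet{squires}. When the condition in (b) fails, a different clustered DAG generates exactly the same Gaussian distributions, so no method can tell the two apart.

\section{Examples}\label{sec:examples}

\textbf{Rank constraints do not suffice.} Let $T=\{a_1,a_2,a_3\}$, and consider the anchored DAG with one latent node $L$ and edges
\[
L\to a_i\to w\quad(i=1,2,3),\qquad L\to v,\qquad w\to v .
\]
Theorem~\ref{thm:consistency} recovers its Markov equivalence class, including $L$. We claim that no minor $\det\Sigma_{A,B}$ vanishes identically. A method that sees only ranks then cannot distinguish this graph from its relabelings, or from a complete DAG without latent nodes.

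The covariances of $T\cup\{w\}$ fill a set with nonempty interior, which handles minors that avoid $v$. If $v\in A\cap B$, isolate $v$. By symmetry, it remains to treat $v\in A\setminus B$. If $w\notin A$, set $b_{Lv}=0$, so that row $v$ is a multiple of row $w$. Otherwise $A=\{v,w\}\cup S$ with $S\subsetneq T$. Set $b_{wv}=0$, so that row $v$ is a multiple of row $L$ of $\Gamma$. Row reduction shows that $\Gamma_{\{L\}\cup S',B'}$ is nonsingular whenever $S'\subset B'\subseteq T$ and $|B'|=|S'|+1$. If $w\notin B$, then $S\subset B$, and we reach this case by keeping a single edge $a\to w$ with $a\in B\setminus S$. If $w\in B$ and $S\subseteq B$, we reach it by isolating $w$. Up to relabeling, only $A=(v,w,a_1)$ and $B=(a_2,a_3,w)$ remain. Keeping just $L\to v$, $L\to a_2$, $a_1\to w$ and $a_3\to w$ makes this matrix triangular and nonsingular.

\textbf{Two anchors do not suffice.} Consider the DAG with edges $x_1\to x_2$, $x_1\to L$, $x_2\to L$, $L\to x_3$ and $L\to x_4$, and its image under the exchange $(x_1,x_2)\leftrightarrow(x_3,x_4)$. Both have five edges and imply $\Sigma_{13}\Sigma_{24}=\Sigma_{14}\Sigma_{23}$, but their skeletons differ. Let $\Sigma^*$ have unit diagonal, $\Sigma^*_{12}=\Sigma^*_{34}=1/2$, and all other entries $1/10$. The first graph generates every solution of the equation near $\Sigma^*$. Indeed, take $b_{Lx_3}=1$, $b_{Lx_4}=\Sigma_{14}/\Sigma_{13}$, $\Gamma_{LL}=\Sigma_{34}/b_{Lx_4}$ and $\Gamma_{Lx_i}=\Sigma_{3i}$ for $i=1,2$. The resulting noise variances are positive near $\Sigma^*$. By symmetry, the second graph generates these solutions too. The graphs are thus indistinguishable on an open set of parameters.

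\textbf{The restriction on shared children cannot be dropped.} Let $L$ be the only parent of $a_1,\dots,a_m$, for any $m\ge3$. Add a node $y$ whose parents are $L$ and all $a_i$ except $a_j$. The covariance vectors of these $m$ parents with $(a_1,\dots,a_m)$ form a basis of $\bbR^m$. Hence every choice of $j$ can produce any vector $(\Sigma_{ya_i})_i$, provided $\Sigma_{yy}$ is large enough. These $m$ graphs have equally many edges and different skeletons, and are indistinguishable on an open set of parameters.

\section{Discussion}

We have shown that three anchors per latent node generically determine a linear causal DAG up to equivalence, whatever the rest of the graph looks like. In particular, the unique cluster, bipartite and double-parent assumptions are not needed as global conditions. Some of the information required for this lies in constraints that are not ranks.

\textbf{Limitations.} Algorithm~\ref{alg:main} is an exhaustive search. We prove a polynomial running time only for clustered graphs, and we do not know whether it is attainable for all anchored DAGs of bounded in-degree. Our guarantees are asymptotic with $p$ fixed, and we have not evaluated the algorithms empirically. Our faithfulness assumptions are generic, as are those of \citet{squires}, but they need not exclude the same null set. Finally, the models are linear and acyclic, and anchors must be observed.

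\appendix

\section{The assumptions are generic}\label{app:generic}

\begin{prop}
For every anchored DAG, Assumptions~\ref{as:reg}, \ref{as:alg} and~\ref{as:rank} hold for generic $\theta$.
\end{prop}

\begin{proof}
The denominators of $\rho_\cG$ do not vanish identically on $\cM(\cG)$, by Lemma~\ref{lem:inverse} below. For each anchored $\cG'$ with $\cV(\cG)\not\subseteq\cV(\cG')$, choose a polynomial that vanishes on $\cV(\cG')$ but not identically on $\cM(\cG)$. Add the minors that do not vanish identically on $\cM(\cG)$. This gives finitely many nonzero polynomials in $\theta$, and the assumptions hold outside their zero sets.
\end{proof}

\section{Properties of anchored models}\label{app:tools}

To \emph{keep} a set of edges is to give them nonzero weights and give all other edges weight zero. We often use the following fact: if vectors that depend rationally on $\theta$ are linearly independent at one parameter value, then they are generically independent. We also use that an edge $u\to w$ with $\pa(u)=\emptyset$ and $\pa(w)=\{u\}$ can be reversed without changing the Markov equivalence class.

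Write $\gamma_u=\Gamma_{X,u}$, let $e_x$ be the unit vector at $x$, and let $\lambda_a$ be the weight of the edge into an anchor $a$. Let $\bar u=u$ if $u$ is observed, and let $\bar u$ be the first anchor of $u$ if $u$ is latent.

Partition the nodes into \emph{blocks}. A latent node and its selected anchors form a block, whose \emph{root} is the latent node. Each other observed node is a block by itself, and is its root. Every edge between blocks points to a root, so the blocks have a topological order. A \emph{base point} is a normalized parameter, with positive variances, that keeps only the edges into selected anchors. At a base point, different blocks are uncorrelated.

\begin{lemma}\label{lem:inverse}
For any anchored DAG and any choice of selected and first anchors, there is a rational map $\rho$ with $\rho\circ\phi=\mathrm{id}$ whose denominators are nonzero at $\phi(\theta_0)$ for every base point $\theta_0$. Consequently:
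\begin{itemize}
\item[(a)] $\cV(\cG)$ is irreducible of dimension $p+|\cG|$, and $\phi\circ\rho$ is the identity on $\cV(\cG)$ wherever it is defined.
\item[(b)] Every $\Sigma\in\cV(\cG)$ near $\phi(\theta_0)$ equals $\phi(\theta)$ for a unique $\theta$ near $\theta_0$, namely $\theta=\rho(\Sigma)$.
\end{itemize}
\end{lemma}

\begin{proof}
Process the blocks in topological order. Suppose $\Gamma_{W,W}$ is known for the union $W$ of the earlier blocks. Let $r$ be the next root, and let $P=\pa(r)$. Then
\[
\Sigma_{\bar r,\bar w}=\sum_{u\in P}b_{ur}\Gamma_{u,\bar w}\qquad(w\in P).
\]
By \eqref{eq:A}, $P$ meets each block either in its latent node alone or in observed nodes only. So at a base point the matrix of this system is block diagonal with positive definite blocks. Solving the system gives the weights into $r$. If $r$ is observed, then $\Gamma_{rr}=\Sigma_{rr}$. If $r$ is latent, with selected anchors $1,2,3$ and $\lambda_1=1$, then
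\[
\Gamma_{rr}=\Sigma_{12}\Sigma_{13}/\Sigma_{23},\qquad\lambda_2=\Sigma_{23}/\Sigma_{13},\qquad\lambda_3=\Sigma_{23}/\Sigma_{12}.
\]
The noise variances follow by subtraction, and the structural equations extend $\Gamma$ to the new block. This defines $\rho$.

The identity $\phi(\rho(\Sigma))=\Sigma$ holds on a Zariski dense subset of $\cV(\cG)$, and hence wherever it is defined. Thus $\cV(\cG)$ is birational to $\bbR^{p+|\cG|}$, which gives (a). Part (b) follows from the continuity of $\rho$ at $\phi(\theta_0)$.
\end{proof}

\begin{lemma}\label{lem:match}
Suppose the latent nodes of a set $S$ can be matched to distinct observed neighbors outside $S$. Then the vectors $\gamma_u$, $u\in S$, are linearly independent when only the matching edges are kept, and hence generically.
\end{lemma}

\begin{proof}
At that parameter, the vectors are nonzero and have disjoint supports.
\end{proof}

At a base point, a selected anchor $a$ of $L$ satisfies
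\begin{equation}\label{eq:block}
\gamma_a=\lambda_a\gamma_L+\omega_ae_a ,
\end{equation}
and $\gamma_L$ is nonzero on all three selected anchors. It follows that any three of the four vectors $\gamma_u$ in a latent block are linearly independent.

\begin{lemma}\label{lem:tangent}
Fix a base point $\theta_0$ and distinct blocks $B,C$. Let $\mathcal T$ be the span of the matrices $\gamma_x\gamma_y^\top$ at $\theta_0$, over adjacent $x\in B$ and $y\in C$.
\begin{itemize}
\item[(a)] If $\Sigma(s)$ is a smooth curve in $\cV(\cG)$ with $\Sigma(0)=\phi(\theta_0)$, then the $(B,C)$ block of its derivative at $0$ lies in $\mathcal T$.
\item[(b)] Let $c$ be the root of $C$, and let $w\in B$ be nonadjacent to $c$. If $\gamma_w\gamma_c^\top\in\mathcal T$, then one of $w,c$ is latent and all its selected anchors are parents of the other.
\end{itemize}
\end{lemma}

\begin{proof}
(a) By Lemma~\ref{lem:inverse}(b), the derivative is a combination of partial derivatives of $\phi$ at $\theta_0$. Only the weights of edges between $B$ and $C$ contribute to the $(B,C)$ block. The head $y$ of such an edge $x\to y$ is a root, so $y=\epsilon_y$ at $\theta_0$. The corresponding partial derivative is therefore $(\gamma_x\gamma_y^\top+\gamma_y\gamma_x^\top)/\omega_y$.

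(b) There must be edges between $B$ and $C$, and they all point the same way. Suppose they point to $c$. Then $\gamma_w$ lies in the span of the $\gamma_x$ with $x\in\pa(c)\cap B$. So $B$ is a latent block whose three nodes other than $w$ are parents of $c$. By \eqref{eq:A}, $w$ is its latent node. Suppose instead that the edges point to the root $r$ of $B$. Then $\gamma_w$ is proportional to $\gamma_r$, so $w=r$. The first case now applies with $w$ and $c$ exchanged.
\end{proof}

\begin{lemma}\label{lem:twins}
Suppose $i$ and $j$ are generically twins in $X$ for an anchored DAG.
\begin{itemize}
\item[(a)] If both have a neighbor outside $\{i,j\}$, then each has exactly one such neighbor, and it is the same node.
\item[(b)] If $i\to m$ is the only edge at $i$, then $\pa(m)=\{i\}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Otherwise $i$ and $j$ have respective neighbors $m\ne m'$ outside $\{i,j\}$. Let $x=m$ if $m$ is observed, and otherwise let $x$ be an anchor of $m$ outside $\{i,j\}$. Define $x'$ from $m'$ in the same way. We can arrange that $x\ne x'$. Indeed, up to symmetry, equality is forced only if the anchors of $m$ are exactly $i,j,m'$, which is impossible because $j$ and $m'$ are adjacent. We obtain vertex-disjoint treks from $i$ to $x$ and from $j$ to $x'$. Keeping only their edges makes $\Sigma_{\{i,j\},\{x,x'\}}$ nonsingular, a contradiction.

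(b) Since $\Sigma_{ij}\ne0$, the node $j$ is $m$ or a descendant of $m$. If $m$ had another parent $z$, then $\bar z$ would be uncorrelated with $i$ and generically correlated with $j$. This is impossible for twins.
\end{proof}

\section{Proof of Theorem~\ref{thm:ident}}\label{app:ident}

Irreducibility and the dimension are given by Lemma~\ref{lem:inverse}. The covariances of the three anchors of a bare node fill a set with nonempty interior, so $\cV(\cG)=\cV(\cG^\Delta)$. Thus $\cG\simeq\cG'$ implies $\cV(\cG)=\cV(\cG')$.

For the converse, let $\cV=\cV(\cG)=\cV(\cG')$. We use induction on $p+2K$, where $K$ counts the latent nodes of $\cG$. The case $p\le1$ is trivial. Passing to $\cG^\Delta$ and $\cG'^\Delta$, we may assume that neither graph has a bare node. If every sink of $\cG$ is an anchor, we will turn a latent node into an observed node in both graphs. Otherwise we will delete a sink of $\cG$ from both graphs.

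\subsection{Every sink is an anchor}

Let $L$ be the last latent node in a topological order of $\cG$. Every child of $L$ is a sink, and hence an anchor of $L$. Otherwise a sink below that child would be an anchor of a later latent node. Let $T$ be a set of three children of $L$. Generically on $\cV$:
\begin{itemize}
\item[(i)] any two nodes of $T$ are twins in $X$;
\item[(ii)] the nodes of $T$ are correlated with some observed node outside $T$, since $L$ is not bare;
\item[(iii)] any two nodes of $T$ have nonzero partial covariance given any one other observed node.
\end{itemize}

Now work in $\cG'$, and write $T=\{i,j,k\}$ in any order. If $j$ were the only neighbor of $i$, then Lemma~\ref{lem:twins}(b) shows that $j$ would d-separate $i$ from $k$, contrary to (iii). So Lemma~\ref{lem:twins}(a) applies to every pair in $T$. If $i$ and $j$ were adjacent, applying it to $(i,k)$ and $(j,k)$ would make $T$ a connected component, contrary to (ii). Hence the nodes of $T$ all have the same single neighbor $m$. By Lemma~\ref{lem:twins}(b), at least two of them are children of $m$, so $m$ is latent by (iii). If the third is a parent of $m$, it is the only one, and we reverse that edge. The new graph is Markov equivalent to $\cG'$, is anchored, and has no bare nodes. We may therefore assume that $T$ consists of childless anchors of $m$.

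Scale $L$ so that $\lambda_i=1$. Then
\[
\Gamma_{Lx}=\Sigma_{ix}\quad(x\in X\setminus\{i\}),\qquad\Gamma_{LL}=\Gamma_{Li}=\Sigma_{ij}\Sigma_{ik}/\Sigma_{jk}.
\]
The same formulas hold for $m$ in $\cG'$. Declare $L$ and $m$ observed, under a common name. For each of the two resulting graphs, the Zariski closure of the model is obtained from $\cV$ by applying this rational map, rescaling the new variable arbitrarily, and taking the closure. So the two closures agree. Both graphs are anchored without bare nodes, and $p+2K$ has dropped by one. By induction they are Markov equivalent, and so are $\cG$ and $\cG'$.

\subsection{Some sink is not an anchor}

Let $v$ be a sink of $\cG$ that is not an anchor. It is observed. Put $P=\pa_\cG(v)$, $Y=X\setminus\{v\}$ and $\cH=\cG-v$. The graph $\cH$ is anchored, and $\cV(\cH)$ is the closure of the projection of $\cV$ to the entries indexed by $Y$. Since $v$ is a sink, the following operations preserve $\cM(\cG)$, and hence $\cV$:
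\begin{equation}\label{eq:S}
\text{adding $e_ve_v^\top$;}\qquad\text{setting $\Sigma_{Y,v}$ and $\Sigma_{v,Y}$ to zero.}\tag{S}
\end{equation}
We must first check that $v$ can be deleted from $\cG'$ as well.

\begin{lemma}\label{lem:notanchor}
The node $v$ is not a selected anchor in $\cG'$.
\end{lemma}

\begin{proof}
Suppose $T=\{a,a',v\}$ is the set of selected anchors of $M$ in $\cG'$, and take $a$ to be first. Let $B=T\cup\{M\}$. In Steps 1--4, all graph relations refer to $\cG'$.

\emph{Step 1: every child $c$ of $v$ is a child of $a$ and $a'$.} The node $c$ is the root of a block $C$. Start at a base point $\theta_0$, give $v\to c$ weight $s$, and add $e_ve_v^\top$ to the covariance. By \eqref{eq:S}, this is a curve in $\cV$. It starts at $\phi(\theta_1)$, where $\theta_1$ is $\theta_0$ with $\omega_v$ increased by one. In terms of the vectors at $\theta_1$, the $(B,C)$ block of its derivative is a nonzero multiple of $(\gamma_v-e_v)\gamma_c^\top$. By \eqref{eq:block}, $\gamma_v-e_v$ is a combination of $\gamma_v$ and $\gamma_M$ in which $\gamma_M$ has a nonzero coefficient. Lemma~\ref{lem:tangent}(a) therefore gives $\gamma_M\gamma_c^\top\in\mathcal T$. The nodes $M$ and $c$ are nonadjacent by \eqref{eq:A}, and no anchor of $c$ is a parent of $M$ by acyclicity. The claim follows from Lemma~\ref{lem:tangent}(b).

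\emph{Step 2: no child of $M$ is a proper descendant of $v$.} Suppose $y$ is such a child. By \eqref{eq:A}, it is a proper descendant of some child $c$ of $v$. Both $y$ and $c$ are roots. Let $C$ be the block of $c$, and let $U$ consist of all nodes except $y$ and its descendants. Then $U$ is an ancestral union of blocks that contains $B$ and $C$.

Define Model~1 by starting at $\theta_0$, giving $v\to c$ and $M\to y$ a small weight $t\ne0$, and adding independent noise of variance one to the \emph{recorded} value of $v$. Below, $T$ refers to the recorded values. By \eqref{eq:S} and Lemma~\ref{lem:inverse}(b), the observed covariance of Model~1 equals $\phi(\theta^*)$ for some $\theta^*$ near $\theta_1$. Call the model with parameter $\theta^*$ Model~2.

We can describe $\theta^*$ on $U$ explicitly. Modify $\theta_1$ so that $c$ is generated by its Model~1 linear regression on $T$, using the edges supplied by Step~1. This reproduces the observed covariance on $U$ and tends to $\theta_1$ as $t\to0$. By the uniqueness in Lemma~\ref{lem:inverse}(b), applied to the subgraph on $U$, it agrees with $\theta^*$ on $U$. Thus the two models give the same covariance to $(M,T)$, and also to $(T,c)$. The partial covariance of $M$ and $c$ given $T$ is zero in Model~2. Therefore
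\[
\delta:=\Cov_1(M,c)-\Cov_2(M,c)=\Cov_1(M,c\mid T).
\]
The last quantity is $t$ times the coefficient of $v$ in the regression of $M$ on $T$. That coefficient is a positive multiple of $\lambda_v$, so $\delta\ne0$.

In Model~2, let $Z=\sum_ub^*_{uy}u$ be the contribution of the parents of $y$. Computing the covariance of $\bar y$ and $x$ in both models gives
\begin{equation}\label{eq:Z}
\Cov_2(Z,x)=t\Cov_1(M,x)\qquad(x\in U\cap X).
\end{equation}
No node of $T$ is a parent of $y$, by \eqref{eq:A}. Hence
\[
Z=\alpha M+\beta c+\sum_{x\in C\setminus\{c\}}b^*_{xy}\epsilon_x+Z_0,
\]
where $Z_0$ is uncorrelated with $B\cup C$, and absent edges have weight zero. The vectors $\Cov(T,M)$ and $\Cov(T,c)$ are linearly independent by \eqref{eq:block}. So \eqref{eq:Z} for $x\in T$ gives $\alpha=t$ and $\beta=0$. If $c$ is observed, then \eqref{eq:Z} for $x=c$ gives $t\delta=0$, which is false. If $c$ is latent, it gives $b^*_{xy}=t\delta\lambda_x/\omega_x\ne0$ for each $x\in C\setminus\{c\}$. Then $c$ is not a parent of $y$, by \eqref{eq:A}, and
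\[
\beta=\sum_x b^*_{xy}\lambda_x=t\delta\sum_x\lambda_x^2/\omega_x\ne0.
\]
This is again a contradiction.

Let $W$ consist of all nodes except $v$ and its descendants, and put $N=W\cap X$.

\emph{Step 3: generically, the direction of $\Sigma_{N,v}$ is a rational function of $\Sigma_{N,N}$.} It suffices to express $\lambda_{a'}$ in this way. Indeed, we then have $\Gamma_{MM}=\Sigma_{aa'}/\lambda_{a'}$, the recursion in Lemma~\ref{lem:inverse} recovers $\Gamma_{W,W}$ without using $v$, and $\Sigma_{N,v}=\lambda_v\Gamma_{N,M}$.

If $M$ has a parent $u$, then $\lambda_{a'}=\Sigma_{a'\bar u}/\Sigma_{a\bar u}$. Otherwise, since $M$ is not bare, it has a child outside $T$. Let $y$ be the earliest such child in a topological order. By Step~2, $y\in W$. Let $U\subseteq W$ be the union of the blocks of $y$ and its ancestors, with $v$ removed. The neighbors of $M$ in $U$ are $a,a',y$. In the subgraph on $U$, delete $M$ and add $a\to a'$, $a\to y$ and $a'\to y$. These edges are new by \eqref{eq:A}, and the resulting DAG $\cG''$ is anchored.

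Write $M$ as its regression on $A=\{a,a'\}$ plus a residual, and absorb the residual into $\epsilon_y$. This shows that $\cG''$ generates the observed covariance on $U$, with weights
\[
b_{My}\,\Sigma_{A,A}^{-1}\Gamma_{A,M}
\]
on the edges from $A$ to $y$. The map $\rho_{\cG''}$ is generically defined at this covariance, because keeping only the edges into the selected anchors of the other latent nodes gives a base point of $\cG''$. So $\rho_{\cG''}$ recovers these weights, and with them the direction $(1,\lambda_{a'})$ of $\Gamma_{A,M}$.

\emph{Step 4: $\rank\Sigma_{N,\{v,x\}}=2$ generically for every $x\in Y$.} If $x\in N$, choose $z\in\{a,a'\}\setminus\{x\}$ and keep only $M\to v$ and $M\to z$. The rows $z,x$ then give a nonzero minor. If $x\notin N$, Step~1 gives a directed path from $a$ to $x$. Keep this path and the edges from $M$ to $T$. The minor with rows $a,a'$ is then a nonzero multiple of $\lambda_{a'}\Sigma_{aa}-\lambda_a\Sigma_{aa'}=\lambda_{a'}\omega_a$.

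\emph{Step 5: a contradiction in $\cG$.} In $\cG$ we have $\Sigma_{N,v}=\sum_{u\in P}b_{uv}\Gamma_{N,u}$, and the weights $b_{uv}$ do not affect $\Sigma_{N,N}$. By Step~3, the columns of $\Gamma_{N,P}$ generically span the line through $\Sigma_{N,v}\ne0$. By Step~4, $P$ contains no observed node. By Theorem~\ref{thm:trek}, a single node $m$, placed on one of the two sides, t-separates $P$ from $N$.

Let $L\in P$, and let $x$ be an anchor of $L$ in $\cG$. Step~4 gives $\rank\Gamma_{P\cup\{x\},N}=2$, so some trek from $x$ to $N$ is not blocked by $m$. If its left path were nontrivial, it would end in $L\to x$, and dropping this edge would give an unblocked trek from $L$. So the trek is a directed path from $x$ to $N$, possibly trivial. Prepending $L\to x$ gives a trek from $L$, which must be blocked. This forces $m=L$. Since $L\in P$ was arbitrary, $P$ is a single latent node. The sink $v$ is then an anchor in $\cG$, contrary to its choice.
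\end{proof}

By Lemma~\ref{lem:notanchor}, $\cH'=\cG'-v$ is anchored, with the same selected anchors as $\cG'$. Let $Q$ be the set of neighbors of $v$ in $\cG'$. Note that $\cH$ and $\cH'$ may have bare nodes, and that any such nodes lie in $P$ and $Q$, respectively.

\begin{lemma}\label{lem:marginal}
We have $\cV(\cH')=\cV(\cH)$. Consequently $\cH\simeq\cH'$ and $|P|=|Q|$.
\end{lemma}

\begin{proof}
Isolating $v$ in $\cG'$ gives $\cV(\cH')\subseteq\cV(\cH)$. For the other inclusion, let $\beta$ be the vector of weights at $v$ in $\cG'$. Since $\Sigma_{Y,v}$ vanishes when $\beta=0$, we can write $\Sigma_{Y,v}=F(\theta)\beta$ for a polynomial matrix $F$. At a base point $\theta_0$, the columns of $F$ are nonzero multiples of the $\gamma_u$, $u\in Q$. They are independent, because $Q$ meets each block in at most three nodes by \eqref{eq:A}. Hence, near $\theta_0$, the equation $\Sigma_{Y,v}=0$ forces $\beta=0$.

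Take any $\theta$ near $\theta_0$, and set the off-diagonal entries in row and column $v$ of $\phi_{\cG'}(\theta)$ to zero. By \eqref{eq:S} and Lemma~\ref{lem:inverse}(b), the result is generated by a parameter near $\theta_0$, and that parameter has $\beta=0$. So $\phi_{\cG'}(\theta)_{Y,Y}\in\cM(\cH')$ for an open set of $\theta$. Taking Zariski closures gives $\cV(\cH)\subseteq\cV(\cH')$.

The induction hypothesis now gives $\cH\simeq\cH'$. The dimension formula gives $|\cG|=|\cG'|$ and $|\cH|=|\cH'|$, so $|P|=|Q|$.
\end{proof}

Name the latent nodes so that $\cH^\Delta$ and $\cH'^\Delta$ are Markov equivalent on the same node set, and call these nodes \emph{common}. For generic $S\in\cV(\cH)$, let $\Gamma$ and $\Gamma'$ be the full matrices determined by $\rho_\cH(S)$ and $\rho_{\cH'}(S)$. On the common nodes they agree up to scaling of the latent nodes. To see this, note that every full covariance matrix of $\cH$ or of $\cH'$ restricts to a full covariance matrix of $\cH'^\Delta$. After scaling, it is therefore generically the one determined by $\rho_{\cH'^\Delta}(S)$. This is an identity of rational functions, so it holds on $\cV(\cH)$.

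From now on, let $\gamma_u=\Gamma_{Y,u}$ and $\gamma'_u=\Gamma'_{Y,u}$, and put $E=\spn\{\gamma_u:u\in P\}$. By \eqref{eq:A} and Lemma~\ref{lem:match}, $\dim E=|P|$. The maximal minors of the matrix with columns $\gamma_u$, $u\in P$, and $\Sigma_{Y,v}$ that have order $|P|+1$ vanish on $\cM(\cG)$, and hence on $\cV$. So every $\Sigma\in\cV$ with $\Sigma_{Y,Y}=S$ satisfies $\Sigma_{Y,v}\in E$. For $u\in Q$, define
\[
\xi_u=\begin{cases}\gamma'_u&\text{if $u\to v$ in $\cG'$,}\\[2pt]
\gamma'_u-\sum_{w\in\pa_{\cH'}(u)}b'_{wu}\gamma'_w&\text{if $v\to u$ in $\cG'$,}\end{cases}
\]
where $b'$ denotes the weights of $\cH'$. Extend a generic parameter of $\cH'$ to $\cG'$ by giving a small weight to the edge between $u$ and $v$, and zero weight to the other edges at $v$. If $v\to u$, also reduce $\omega_u$ so that $\Sigma_{Y,Y}$ is unchanged. Then $\Sigma_{Y,v}$ is a nonzero multiple of $\xi_u$. Therefore, generically on $\cV(\cH)$,
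\begin{equation}\label{eq:xi}
\xi_u\in E\qquad(u\in Q).
\end{equation}
Linear dependence among these vectors does not depend on the scales of latent nodes. We can thus refute a dependence by exhibiting one parameter of $\cH$, or one of $\cH'$, at which it fails.

\begin{lemma}\label{lem:neighbors}
The bare nodes can be named so that $P=Q$, the graphs $\cH$ and $\cH'$ are Markov equivalent, and $E=\spn\{\gamma'_u:u\in Q\}$.
\end{lemma}

\begin{proof}
\emph{Observed nodes of $P$ lie in $Q$.} Let $x\in Y\setminus Q$. In $\cH'$, match each latent node of $Q$ to a selected anchor other than $x$. These anchors lie outside $Q$ by \eqref{eq:A}. When only the matching edges are kept, $\xi_u=\gamma'_u$ for all $u\in Q$. By Lemma~\ref{lem:match}, $\gamma_x$ and the $\xi_u$ are generically independent. Since $\dim E=|Q|$, \eqref{eq:xi} gives $\gamma_x\notin E$, so $x\notin P$.

\emph{Common nodes of $Q$ lie in $P$.} Suppose $u\in Q\setminus P$ is common. If $v\to u$, then $u$ is not a selected anchor in $\cG'$, so its parents in $\cH'$ are not bare. In that case $\xi_u$ is the covariance of $Y$ with the residual of $u$ after regression on these common nodes. In either case, $\xi_u$ can be computed up to scale from $\Gamma$, by a formula that is defined at every parameter of $\cH$ with positive variances.

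If $u$ is observed, let $x=u$. If $u$ is latent, let $x$ be a selected anchor of $u$ in $\cH'$, and match $u$ to $x$. Here $x\notin Q$, so $x\notin P$, and $x$ is adjacent to $u$ in $\cH$. Match each latent node of $P$ to a selected anchor in $\cG$ other than $x$, and keep only the matching edges in $\cH$. Then $u$ is uncorrelated with its parents in $\cH'$, so $\xi_u$ is a nonzero multiple of $\gamma_u$. Lemma~\ref{lem:match} for $P\cup\{u\}$ contradicts \eqref{eq:xi}.

\emph{Bare nodes.} Let $u\in Q$ be bare in $\cH'$, with anchors $T=\{1,2,3\}$. Then $u$ has no parents in $\cH'$ and affects $Y$ only through $T$, so
\begin{equation}\label{eq:bare}
\xi_u=\gamma'_u\ \propto\ S_{Y,T}\,S_{T,T}^{-1}\,(S_{12}S_{13},\,S_{12}S_{23},\,S_{13}S_{23})^\top .
\end{equation}
The set $T$ is disjoint from $Q$, and hence from $P$. By \eqref{eq:xi} and \eqref{eq:bare}, the vectors $\gamma_w$, $w\in P\cup T$, are dependent. By Lemma~\ref{lem:match}, some latent $L\in P$ must have $T$ as its set of selected anchors in $\cG$. The nodes of $T$ are pairwise adjacent in $\cH'^\Delta$, and hence in $\cH^\Delta$. This is possible only if $L$ is bare in $\cH$. Give $u$ and $L$ the same name. Formula \eqref{eq:bare} also holds for $\gamma_L$, so $\gamma_L\propto\gamma'_u$.

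We now have $Q\subseteq P$, and so $Q=P$ by Lemma~\ref{lem:marginal}. In particular, $\cH$ and $\cH'$ have the same bare nodes with the same anchors, and hence the same skeleton. The v-structures of $\cH$ are those of $\cH^\Delta$, together with the triples $x\to z\leftarrow x'$ in which $x,x'$ are anchors of one bare node and $z$ is another common neighbor of them. The same description holds for $\cH'$. So $\cH$ and $\cH'$ are Markov equivalent.
\end{proof}

The graphs $\cG$ and $\cG'$ thus have the same skeleton, and the same v-structures that avoid $v$. It remains to treat the v-structures that contain $v$.

\begin{lemma}\label{lem:orient}
Let $c$ be a child of $v$ in $\cG'$. Then $c$ is adjacent to every other node of $Q$, and $\pa_{\cH'}(c)\subseteq Q$.
\end{lemma}

\begin{proof}
We first show the following for every child $c$ of $v$:
\begin{equation}\label{eq:co}
\text{each $w\in\pa_{\cH'}(c)\setminus Q$ is latent and has all its selected anchors in $Q$.}
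\end{equation}
If not, the latent nodes of $Q\cup\{w\}$ can be matched in $\cH'$ to selected anchors outside $Q\cup\{w\}$. Keep these edges, and also $w\to c$ with a small weight $t\neq0$. The vectors $\gamma'_u$, $u\in Q\cup\{w\}$, are independent by Lemma~\ref{lem:match} and continuity. So $\xi_c=\gamma'_c-t\gamma'_w$ and the $\gamma'_u$, $u\in Q$, are independent. This contradicts \eqref{eq:xi} and Lemma~\ref{lem:neighbors}.

Next, suppose $w\in Q\setminus\{c\}$ is not adjacent to $c$. Since $c$ is a root, $w$ and $c$ lie in different blocks. Start at a base point of $\cG'$, give $v\to c$ weight one, and give the edge between $v$ and $w$ weight $s$. The matrices $\Sigma_{Y,Y}(s)$ form a curve in $\cV(\cH)=\cV(\cH')$, which starts at the image of a base point of $\cH'$. The block of its derivative that corresponds to $w$ and $c$ is a nonzero multiple of $\gamma'_w(\gamma'_c)^\top$. By Lemma~\ref{lem:tangent}, one of $w,c$ is a latent node $L$ whose selected anchors are all parents of the other node $z$. Either $z=c$, or $z=w$ is a descendant of $c$ and a neighbor of $v$. In both cases $z$ is a child of $v$. By \eqref{eq:co} for $z$, the selected anchors of $L$ lie in $Q$. So does $L$, which contradicts \eqref{eq:A}.

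Finally, suppose $w\in\pa_{\cH'}(c)\setminus Q$. By \eqref{eq:co}, $w$ is latent and its selected anchors lie in $Q$. They differ from the root $c$, so they are adjacent to $c$ by the previous paragraph. Since $w$ is also adjacent to $c$, this contradicts \eqref{eq:A}.
\end{proof}

In $\cG$, the v-structures that contain the sink $v$ are the triples $u\to v\leftarrow w$ with $u,w\in P$ nonadjacent. By Lemma~\ref{lem:orient}, any two nonadjacent nodes of $Q=P$ are parents of $v$ in $\cG'$, and no edge out of $v$ belongs to a v-structure of $\cG'$. So $\cG$ and $\cG'$ have the same v-structures. This completes the induction and the proof of Theorem~\ref{thm:ident}. \qed

\section{Proof of Theorem~\ref{thm:fast}}\label{app:fast}

\textbf{(a)} The algorithm can consult only finitely many statistics, and each is a smooth function of $\hat\Sigma$ near $\Sigma$. With probability tending to one, it therefore decides correctly which of them vanish at $\Sigma$. Each is a minor, or a minor divided by a positive determinant. By Assumption~\ref{as:rank}, the decisions agree with generic vanishing in $\cG$, and in every Markov equivalent DAG. We work on this event.

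Let $\cB$ be the class defined like the clustered DAGs, except that observed nodes may be parentless. Its members are anchored. We maintain a graph $\cG^*\in\cB$, Markov equivalent to $\cG$, that consists of the part built so far and an ancestral subgraph $\cG_R\in\cB$ with observed nodes $R$. Initially $\cG^*=\cG$. Neighbors and children below refer to $\cG_R$.

Let $C$ consist of $i$ and its twins in $R$, with $|C|\ge3$. Observed nodes are nonadjacent, so Lemma~\ref{lem:twins}(a) shows that the nodes of $C$ have the same single neighbor $m$, which is latent. If one of them is a parent of $m$, it is the only parent by Lemma~\ref{lem:twins}(b). Reversing that edge preserves the invariant. Conversely, any two childless children of $m$ are twins. So we may assume that $C$ is the set of childless children of $m$.

Let $J$ be the inverse of the full covariance matrix of $\cG_R$. Its latent block is diagonal, since latent nodes are nonadjacent and share no children. The only nonzero off-diagonal entry in row $i$ is $J_{im}$. Taking a Schur complement gives
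\[
((\Sigma_{R,R})^{-1})_{ix}=-J_{im}J_{mx}/J_{mm}\qquad(x\ne i).
\]
The nodes $m$ and $x$ share no child, so $J_{mx}$ is generically nonzero exactly when they are adjacent. Hence $Q$ is the set of neighbors of $m$ outside $C$.

The tetrad in \eqref{eq:tetrad} equals $\lambda_i\lambda_j\Gamma_{mm}\Cov(x,x'\mid m)$. If $x$ and $x'$ are both parents of $m$, it is generically nonzero, as we see by keeping only the edges at $m$. If one of them is a child of $m$, it is zero, because the other is not a descendant of that child. So $(C,Q)$ is removable exactly when $Q=\pa(m)$ or $Q$ is a single child $x$ of $m$. In the second case $m$ is parentless, and reversing $m\to x$ preserves the invariant because $|C|\ge3$. In both cases $m$ then has parents $Q$ and children $C$, and step~2 preserves the invariant.

If $\cG_R$ has a latent node, the last one in a topological order supplies a removable pair. If it has none, there are no twins. So step~3 starts from $\cG^*$, whose parentless observed nodes are exactly those of $R$. Let $x\in R$, and let $L$ be its parent in $\cG$. The edge between them is reversed in $\cG^*$, so it belongs to no v-structure. As there are no triangles, $x$ is the only parent of $L$ in $\cG^*$. Step~3 therefore finds an edge for every $x\in R$. The chosen edges are disjoint, each reversal preserves the Markov equivalence class, and the result is clustered.

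\textbf{(b)} Suppose $L$ is parentless with at least four children, and its child $x$ is the only parent of $L'$. Reversing $L\to x$ and then $x\to L'$ gives a Markov equivalent clustered DAG with different clusters.

Conversely, let $\cG'\ne\cG$ be clustered and Markov equivalent to $\cG$. Then some observed node $x$ has parent $L$ in $\cG$ and parent $L'\ne L$ in $\cG'$. Choose $x$ so that $L$ is as early as possible in a topological order of $\cG$. Reversed edges belong to no v-structure, and there are no triangles. So $x$ is the only parent of $L'$ in $\cG$, and the only parent of $L$ in $\cG'$. A parent of $L$ in $\cG$ would be a child of $L$ in $\cG'$, and its parent in $\cG$ would precede $L$, contrary to the choice of $x$. Hence $L$ is parentless in $\cG$. Its children in $\cG$ include $x$ and its three or more children in $\cG'$. This proves the equivalence, and exact recovery follows from (a).

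\textbf{(c)} There are at most $p/3+1$ rounds. After a nonzero pivot entry is chosen, testing whether two nodes are twins takes $\cO(p)$ tetrads. Inverting $\hat\Sigma_{R,R}$ takes $\cO(p^3)$ operations, and testing \eqref{eq:tetrad} takes $\cO(p^2)$ for each $i$. Each round therefore costs $\cO(p^3)$. \qed

\end{document}
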